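\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\flt}{\mathrm{flat}}

\title{Tight bounds for learning mixtures of P\'olya frequency distributions over discrete domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Diakonikolas, Servedio and Sun used histograms to learn mixtures of monotone hazard rate (MHR), log-concave and Poisson Binomial distributions over $[n]$. These three classes are the first term, the second term and the intersection of a single chain $\CC_1\supseteq\CC_2\supseteq\CC_3\supseteq\cdots$, obtained by requiring the survival function or the mass function to be a P\'olya frequency sequence of increasing order. We determine how far the sample bounds can be improved at every level $s\ge2$ of this chain.
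\begin{itemize}
\item {\bf Lower bound:} Learning a mixture of $k$ distributions from $\CC_s$ to variation distance $\eps$ requires $\Omega_s(\min\{k/\eps^{2+1/s},\,n/\eps^2\})$ samples. Thus no finite level gives a quadratic dependence on $1/\eps$ uniformly in $n$.
\item {\bf Matching upper bound:} This many samples suffice, up to a factor depending only on $s$, and the running time is nearly linear. For $s\ge3$ the exponent of $1/\eps$ was previously known only to lie between $2$ and $5/2$. The main step is a structure theorem for P\'olya frequency sequences: each additional order of nonnegative minors yields two additional orders of piecewise polynomial approximation.
\item {\bf Histograms:} Empirical histograms cannot attain these bounds. On a mixture of $k$ translated Binomials their error from $m$ samples is $\Omega((k/m)^{1/3})$, even if the bins are chosen with full knowledge of both the target and the sample.
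\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}
An algorithm \emph{learns} a class of distributions over $[n]=\{1,\dots,n\}$ to accuracy $\eps$ if, given independent samples from any $p$ in the class, it outputs with probability at least $9/10$ a distribution $h$ with $\dtv(p,h)\le\eps$. Chan, Diakonikolas, Servedio and Sun \cite{CDSS13} gave a general histogram method for learning mixtures. It uses $O(k\log(n/\eps)/\eps^4)$ samples for $k$ MHR components and $k\cdot\tilde O(1/\eps^4)$ samples for $k$ log-concave components. For one log-concave distribution it uses $\tilde O(1/\eps^3)$ samples, which recovers a result of \cite{DDS12} on Poisson Binomial distributions (sums of independent Bernoulli variables). They asked which other classes can be handled, and whether the dependence on $1/\eps$ in their general theorem can be made quadratic.

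The second question has been answered positively \cite{CDSS14a,CDSS14b,ADLS17}, and the three classes are now known to behave differently. The optimal exponent of $1/\eps$ is $3$ for MHR distributions and $5/2$ for log-concave distributions \cite{CDSS13,ADLS17,DKS16a}. A Poisson Binomial distribution needs only $\Theta(\sqrt{\log(1/\eps)}/\eps^2)$ samples \cite{DKS16b}. So the passage from Poisson Binomial to log-concave distributions, which cost nothing in \cite{CDSS13}, in fact costs a polynomial factor. We ask how much of that factor is recovered when log-concavity is strengthened to its classical higher-order forms.

A sequence $f:\Z\to\R$ is a \emph{P\'olya frequency sequence of order $r$}, or $\PF_r$, if every minor of size at most $r$ of the matrix $(f(y-x))_{x,y\in\Z}$ is nonnegative \cite{Sch55,Kar68}. The $\PF_2$ sequences are the log-concave ones. We extend a distribution $p$ over $[n]$ by zero to $\Z$ and write $S_p(x)=\sum_{y\ge x}p(y)$ for its survival function.

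\begin{definition}\label{def:levels}
For $r\ge2$, let $\CC_{2r-3}$ be the class of distributions $p$ over $[n]$ such that $S_p$ is $\PF_r$, and let $\CC_{2r-2}$ be the class of those such that $p$ is $\PF_r$. We refer to $\CC_s$ as \emph{level $s$}.
\end{definition}

The next proposition follows from standard facts about total positivity. A proof is in Appendix~\ref{ap:chain}.

\begin{proposition}\label{prop:chain}
We have $\CC_1\supseteq\CC_2\supseteq\CC_3\supseteq\cdots$. The class $\CC_1$ consists of the MHR distributions, $\CC_2$ of the log-concave distributions, and $\bigcap_s\CC_s$ of the translated Poisson Binomial distributions.
\end{proposition}

Earlier results leave open whether the exponent stays at $5/2$ along the whole chain, drops to $2$ at some finite level, or does something in between.

\subsection{Our results.}
Subscripts in $O_s$ and $\Omega_s$ indicate constants depending only on $s$. Our first theorem limits the improvement available at each level.

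\begin{theorem}\label{thm:lower}
For every $s\ge2$ there is $\eps_s>0$ such that the following holds for all $n\ge2$, $k\ge1$ and $\eps\le\eps_s$. Any algorithm that learns $k$-mixtures of distributions in $\CC_s$ to accuracy $\eps$ uses
\[
\Omega_s\Big(\min\Big\{\frac{k}{\eps^{2+1/s}},\ \frac{n}{\eps^2}\Big\}\Big)
\]
samples.
\end{theorem}

The empirical distribution attains the second term. The first term is attained as well, so the lower bound is tight in $n$, $k$ and $\eps$ simultaneously.

\begin{theorem}\label{thm:upper}
For every $s\ge2$, the $k$-mixtures of distributions in $\CC_s$ can be learned to accuracy $\eps$ from $O_s(k/\eps^{2+1/s})$ samples, in time nearly linear in the number of samples.
\end{theorem}

For example, the optimal exponent is $7/3$ when the survival functions are $\PF_3$, and $9/4$ when the mass functions are $\PF_3$. For $\PF_r$ mass functions it is $2+1/(2r-2)$. The known exponents $3$, $5/2$ and $2$ are the values of $2+1/s$ at $s=1$, $2$ and $\infty$. (At $s=1$ there is an additional factor $\log n$.)

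The histogram algorithms of \cite{CDSS13} output the empirical distribution flattened over a partition into intervals. No rule for choosing the partition lets such an estimator benefit from the higher levels.

\begin{theorem}[informal statement]\label{thm:hist-informal}
There is a mixture of $k$ translated Binomial distributions on which the best flattening of the empirical distribution of $m$ samples, chosen in hindsight, has error $\Omega((k/m)^{1/3})$.
\end{theorem}

This rate corresponds to $k/\eps^3$ samples. In particular, the $\tilde O(1/\eps^3)$ bound of \cite{CDSS13} for one log-concave distribution has the best exponent possible for their type of estimator.

\subsection{Our approach.}
Both main proofs concern the $j\times j$ minors $T_j(x)$ with consecutive rows and columns and with $f(x)$ on the diagonal.

\smallskip\noindent{\bf Lower bound.} The minor $T_r$ is a polynomial in the differences of $f$ of order at most $2r-2$. We start from a product of sines on about $L$ points whose minors are positive with a margin. We then show that level $s$ tolerates every mass-preserving perturbation of relative size $\Theta_s(L^{-s})$ on a constant fraction of these points. Taking $L\approx\eps^{-1/s}$ gives each component $\Omega_s(\eps^{-1/s})$ free parameters.

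\smallskip\noindent{\bf Upper bound.} We need a converse: the $\PF_r$ inequalities must force $2r-2$ orders of regularity. They give no pointwise smoothness. Indeed, the one-sided and two-sided geometric sequences are $\PF_r$ for every $r$, yet have a jump and a corner respectively. So we measure regularity by piecewise polynomial approximation with freely chosen breakpoints. The Desnanot--Jacobi identity expresses the second difference of $\log T_j$ through $T_{j-1}T_{j+1}/T_j^2$. Hence regularity of three consecutive minors improves the regularity of the middle one by two orders. The difficulty is that the minors may concentrate at unrelated places and scales. We overcome this by treating $T_{j-1}T_{j+1}$, after an exponential tilt, as a single log-concave sequence with its own decomposition into intervals.

\subsection{Related work.}
\noindent{\bf Piecewise polynomials:} The reduction from density estimation to piecewise polynomial approximation is from \cite{CDSS14a}. The algorithm in Theorem~\ref{thm:upper} is that of Acharya, Diakonikolas, Li and Schmidt \cite{ADLS17}; our contribution there is the structure theorem. The closest earlier result is the case $s=2$, for which optimal piecewise linear approximations appear in \cite{DKS16a} and the $\Omega(k/\eps^{5/2})$ lower bound appears in \cite{CDSS13}, following \cite{DL01}. Equalizing errors and allocating pieces by weight, as in Lemma~\ref{lem:rules}, are standard devices of nonlinear approximation \cite{BS67,DeV98}.

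\smallskip\noindent{\bf Higher-order shape constraints:} The exponent $2+1/s$ also occurs for bounded $s$-monotone densities \cite{GW09,CDSS14a}. That class is defined by linear inequalities which directly fix the signs of $s$ derivatives. The inequalities here are nonlinear and permit bell-shaped distributions of any location and scale. Estimation of $\PF_2$ densities is the log-concave problem (see e.g.\ \cite{PWM07}). We know of no earlier work on optimal rates for a finite order $r\ge3$.

\smallskip\noindent{\bf Total positivity:} We use \cite{Kar68,Pin10} as general references. The description of MHR distributions by $\PF_2$ survival functions is in \cite{BMP63}. The sine product in Section~\ref{sec:lower} goes back to Schoenberg \cite{Sch55}; see also \cite{Karp19}. Lemma~\ref{lem:criterion} adapts Fekete's classical argument, and related criteria appear in \cite{KO90}.

\smallskip\noindent{\bf Paper structure.} Section~\ref{sec:prelims} collects notation and tools. Section~\ref{sec:general} develops a general approximation lemma for log-concave sequences, which Section~\ref{sec:upper} applies to prove Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves the two lower bounds and is independent of Sections~\ref{sec:general} and~\ref{sec:upper}.

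\section{Preliminaries and notation}\label{sec:prelims}

Intervals are sets of consecutive integers unless stated otherwise, and logarithms are natural. For a sequence $f$ we write $f(I)=\sum_{x\in I}f(x)$ and $\Delta f(x)=f(x+1)-f(x)$. If $f$ is summable, $S_f(x)=\sum_{y\ge x}f(y)$. Variation distance is $\dtv(p,h)=\frac12\|p-h\|_1$, and a \emph{$k$-mixture} is a convex combination of at most $k$ distributions. The empirical distribution of $m$ samples is $\widehat p_m$. For a partition $\mathcal P$ of $[n]$ into intervals, $h^{\flt(\mathcal P)}$ takes the value $h(I)/|I|$ on each $I\in\mathcal P$.

For sets $X=\{x_1<\dots<x_j\}$ and $Y=\{y_1<\dots<y_j\}$ of integers, put
\[
f[X,Y]=\det\big(f(y_l-x_i)\big)_{i,l=1}^{j},
\qquad
T_j^f(x)=\det\big(f(x+l-i)\big)_{i,l=0}^{j-1}.
\]
Thus $T_1^f=f$. We set $T_0^f=1$ and omit the superscript when it is clear.

\subsection{Basic tools.}
Let $\chi$ be the indicator of $\{x\le0\}$, so that $S_f=f*\chi$. For $0<\rho<1$ let $\Gamma_\rho$ be the distribution on $\Z$ proportional to $\rho^{x^2}$.

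\begin{fact}[see \cite{Kar68,Pin10}]\label{fact:tp}\leavevmode
\begin{enumerate}
\item[(i)] (Cauchy--Binet) If one of $f,g$ is bounded and the other is summable, then
$(f*g)[X,Y]=\sum_{|Z|=|X|}f[X,Z]\,g[Z,Y]$.
\item[(ii)] All minors $\chi[X,Y]$ are nonnegative, and all minors $\Gamma_\rho[X,Y]$ are positive.
\item[(iii)] (Fekete) If $T_j^f>0$ on $\Z$ for all $j\le r$, then $f[X,Y]>0$ whenever $|X|=|Y|\le r$.
\item[(iv)] (Desnanot--Jacobi) For $j\ge1$, \ $T_j(x)^2-T_j(x-1)T_j(x+1)=T_{j-1}(x)T_{j+1}(x)$.
\end{enumerate}
\end{fact}

The usual smoothing argument lets us avoid vanishing minors.

\begin{lemma}\label{lem:smoothing}
Let $f$ be bounded and not identically zero, with $f(x)=0$ for all large $x$. Suppose $f[X,Y]\ge0$ whenever $X$ is an interval and $|X|=|Y|\le r$. Then all minors of size at most $r$ of $f*\Gamma_\rho$ are positive, and $f$ is $\PF_r$.
\end{lemma}

\begin{proof}
Let $x^*$ be the last point of the support of $f$, and let $X$ be an interval with $|X|\le r$. In the Cauchy--Binet expansion of $(f*\Gamma_\rho)[X,Y]$ every term is nonnegative. The term $Z=X+x^*$ is positive, because the matrix of $f[X,Z]$ is triangular with diagonal entries $f(x^*)>0$. Now apply Fact~\ref{fact:tp}(iii). For the last claim let $\rho\to0$.
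\end{proof}

\begin{theorem}[{\cite[Theorem~1]{ADLS17}}]\label{thm:adls}
Given $t,d,\eps$ and $m=O(t(d+1)/\eps^2)$ samples from any distribution $p$ over $[n]$, one can compute in time $\tilde O(m\cdot\mathrm{poly}(d+1))$ a piecewise polynomial $h$ such that, with probability at least $9/10$,
\[
\|p-h\|_1\le4\inf_P\|p-P\|_1+\eps .
\]
The infimum is over piecewise polynomials with $t$ interval pieces and degree at most $d$.
\end{theorem}

\section{Approximating log-concave sequences}\label{sec:general}

The \emph{curvature} of a positive sequence $f$ is
\[
u_f(x)=\log\frac{f(x)^2}{f(x-1)f(x+1)} .
\]
It is nonnegative exactly when $f$ is log-concave. It satisfies $u_{fg}=u_f+u_g$, and it vanishes when $\log f$ is affine. We show in three steps that a log-concave sequence can be approximated to two more orders than its curvature.

\subsection{First step: rules for piecewise polynomial approximation.}

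\begin{definition}
Let $I$ be a finite interval, $q\in\{1,\infty\}$, $\alpha\ge0$ an integer and $w\ge0$. We write $f\in\A^\alpha_q(I,w)$, \emph{with constant $C\ge1$}, if $\|f\|_q\le Cw$ and for every integer $t\ge1$ there is a piecewise polynomial $P$, with at most $Ct$ pieces and degree at most $C$, such that
\[
\|f-P\|_q\le Cw\,t^{-\alpha}.
\]
The norms are the unnormalized $\ell_q$ norms on $I$. We omit $I$ when it is clear.
\end{definition}

We suppress the constant under the following convention. Whenever one membership is deduced from others, its constant is bounded in terms of $\alpha$ and the constants in the hypotheses alone. In particular it never depends on the interval. For instance, one may always lower $\alpha$, or replace $w$ by any $w'$ with $w=O(w')$.

\begin{lemma}\label{lem:rules}
The following hold on any finite interval $I$.
\begin{enumerate}
\item[(a)] If $f\in\A^\alpha_q(w)$ and $g\in\A^\alpha_q(w')$, then $f+g\in\A^\alpha_q(w+w')$. If $f\in\A^\alpha_q(w)$ and $g\in\A^\alpha_\infty(w')$, then $fg\in\A^\alpha_q(ww')$. Also $\A^\alpha_\infty(w)\subseteq\A^\alpha_1(|I|w)$.
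\item[(b)] If $f\in\A^\alpha_1(w)$, then the partial sums $\sum_{y\in I,\,y\le x}f(y)$ and $\sum_{y\in I,\,y<x}f(y)$ lie in $\A^{\alpha+1}_\infty(w)$.
\item[(c)] If $f\in\A^\alpha_\infty(1)$ is monotone, then $e^f\in\A^\alpha_\infty(1)$.
\item[(d)] If $0\le g\le3/|I|$ and $w\le3$, then $g\in\A^\alpha_q(w)$ if and only if $1-e^{-g}\in\A^\alpha_q(w)$.
\item[(e)] Let $I$ be partitioned into intervals $J$, with $f\in\A^\alpha_1(J,w_J)$ for each $J$ and a common constant. Then $f\in\A^\alpha_1(I,w)$, where $w^\gamma=\sum_Jw_J^\gamma$ and $\gamma=1/(\alpha+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$, and let $P$ and $Q$ denote approximants of $f$ and $g$.

(a) Use $P+Q$ and $PQ$ on the common refinement of the two partitions, noting that $fg-PQ=(f-P)g+P(g-Q)$. The inclusion follows from $\|\cdot\|_1\le|I|\,\|\cdot\|_\infty$.

(b) Let $F$ be the first partial sum and $\eta=\|f-P\|_1$. We may assume $\eta>0$. Cut $I$ into at most $t+1$ intervals according to the integer part of $(t/\eta)\sum_{y\in I,\,y\le x}|f(y)-P(y)|$, and refine by the pieces of $P$. On a resulting interval with left endpoint $x_0$, the polynomial $F(x_0)+\sum_{x_0<y\le x}P(y)$ is within $\eta/t$ of $F(x)$. For the second partial sum use the ranges $y<x$ and $x_0\le y<x$ instead.

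(c) Since $f$ is monotone and bounded, $I$ splits into $O(t)$ intervals on each of which $f$ is within $1/t$ of a constant. Let $R$ be the Taylor polynomial of degree $\alpha$ of the exponential at that constant. Then $|e^f-R(f)|=O(t^{-\alpha})$. Since $f$ and $P$ are bounded, $|R(f)-R(P)|=O(|f-P|)$. So $R(P)$ is a suitable approximant.

(d) The two functions are pointwise within a constant factor of each other, since $0\le g\le3$. Call $f$ the one assumed to be in $\A^\alpha_q(w)$. The other is $\Phi(f)$, where $\Phi(z)$ is $1-e^{-z}$ or $-\log(1-z)$. If $|I|\le6t$, singleton pieces represent $\Phi(f)$ exactly. Otherwise $0\le f\le1/(2t)$, and the Taylor polynomial $R$ of degree $\alpha$ of $\Phi$ at $0$ satisfies
\[
|\Phi(f)-R(f)|=O(f^{\alpha+1})=O(t^{-\alpha}f).
\]
Moreover $\|P\|_\infty\le\|P\|_q=O(w)=O(1)$, so again $|R(f)-R(P)|=O(|f-P|)$.

(e) Scale so that $w=1$, and put $t_J=\lfloor tw_J^\gamma\rfloor$. Then $\sum_Jt_J\le t$. If $t_J\ge1$, use the approximant on $J$ with parameter $t_J$. Its error is $O(w_Jt_J^{-\alpha})=O(w_J^\gamma t^{-\alpha})$. If $t_J=0$, use zero. The error is then $O(w_J)$, and $w_J=w_J^\gamma(w_J^\gamma)^\alpha\le w_J^\gamma t^{-\alpha}$. The errors sum to $O(t^{-\alpha})$. After adjacent zero pieces are merged, there are $O(t)$ pieces.
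\end{proof}

\subsection{Second step: a decomposition into intervals.}
Call an interval $J=[a,b]$ of length $\ell=|J|$ \emph{balanced} for a positive sequence $f$ if any two values of $\log f$ on $[a-\ell,b+\ell]$ differ by at most $1$.

\begin{lemma}\label{lem:decomp}
Let $f$ be positive and log-concave, let $I$ be a finite interval, and let $0<\gamma\le1$. Then $I$ has a partition into singletons and balanced intervals $J$ such that $\sum_Jf(J)^\gamma=O_\gamma(f(I)^\gamma)$.
\end{lemma}

\begin{proof}
Split $I$ at a maximum of $f$ and treat the two parts separately. After reflecting, translating and scaling, we may assume that $I$ starts at $0$, that $f$ is non-increasing on $I$, and that $f(0)=1$. Let $\phi=-\log f$, let $K_i=\{x\in I: i\le\phi(x)<i+1\}$ for $i\ge0$, and let $\kappa=|K_0|$. Then $f(I)\ge\kappa/e$. If $K_0\ne I$, then $\phi(\kappa)\ge1$, and convexity gives $\phi(x)\ge x/\kappa$ for $x\ge\kappa$. In all cases, therefore, $|K_i|\le(i+1)\kappa$.

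Cut each nonempty $K_i$ at its midpoint. Cut each half further according to the distance $d$ to the nearer endpoint of $K_i$: one piece for $d=0$, and one for each range $2^l\le d<2^{l+1}$ that occurs. The first piece is a singleton. The piece with index $l$ has length at most $2^l$ and is at distance at least $2^l$ from both endpoints, so it is balanced. Its mass is at most $e^{-i}2^l$, and $2^l\le|K_i|$. Summing a geometric series in $l$ gives
\[
\sum_Jf(J)^\gamma\le O_\gamma(1)\sum_{i\ge0}\big(e^{-i}(i+1)\kappa\big)^\gamma=O_\gamma(\kappa^\gamma).\qedhere
\]
\end{proof}

\subsection{Third step: from the curvature to the sequence.}

\begin{definition}
Let $u:\Z\to[0,\infty)$. A finite interval $J$ is \emph{short} for $u$ if $|J|\cdot u(J)\le3$. We call $u$ \emph{$\alpha$-regular} if $u\in\A^\alpha_1(J,u(J))$ for every short $J$, with a common constant.
\end{definition}

Every nonnegative sequence is $0$-regular with constant $1$. A sum of two $\alpha$-regular sequences is $\alpha$-regular, because an interval that is short for the sum is short for both terms.

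\begin{observation}\label{obs:factor}
Let $f$ be positive and log-concave, let $u_f$ be $\alpha$-regular, and let $J=[a,b]$ be short for $u_f$. Then on $J$ we can write $f=e^{\lambda-\psi}$, where $\lambda$ is affine, $\psi(a)=0$, $0\le\psi\le3$, and $e^{\psi},e^{-\psi}\in\A^{\alpha+2}_\infty(J,1)$.
\end{observation}

\begin{proof}
Put $\psi(x)=\sum_{a\le z<x}\sum_{a\le y\le z}u_f(y)$. This function is non-decreasing and at most $|J|u_f(J)\le3$. Its second difference centered at an interior point $x$ of $J$ is $u_f(x)$, so $\lambda=\log f+\psi$ is affine on $J$. By Lemma~\ref{lem:rules}(a,b), the inner sum lies in $\A^{\alpha+1}_\infty(u_f(J))\subseteq\A^{\alpha+1}_1(1)$, and hence $\psi\in\A^{\alpha+2}_\infty(1)$. Now apply Lemma~\ref{lem:rules}(c) to $\pm\psi$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $f$ be positive and log-concave, and let $u_f$ be $\alpha$-regular. Then $f\in\A^{\alpha+2}_1(I,f(I))$ for \emph{every} finite interval $I$.
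\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:decomp} and~\ref{lem:rules}(e), it suffices to treat singletons, which are trivial, and balanced intervals. Let $J=[a,b]$ be balanced, of length $\ell$, and let $\phi=-\log f$. By convexity,
\[
u_f(J)=\Delta\phi(b)-\Delta\phi(a-1)\le\frac{\phi(b+\ell)-\phi(b)}{\ell}-\frac{\phi(a)-\phi(a-\ell)}{\ell}\le\frac2\ell .
\]
So $J$ is short, and Observation~\ref{obs:factor} gives $f=f(a)\,e^{\lambda-\lambda(a)}e^{-\psi}$ on $J$. The affine function $\lambda-\lambda(a)$ is bounded by $4$ in absolute value on $J$. By Lemma~\ref{lem:rules}(a,c), $f\in\A^{\alpha+2}_\infty(J,f(a))\subseteq\A^{\alpha+2}_1(J,\ell f(a))$. Finally, $\ell f(a)\le e\,f(J)$.
\end{proof}

\section{Learning mixtures of level-$s$ distributions}\label{sec:upper}

The main result of this section is the following structure theorem.

\begin{theorem}\label{thm:structure}
For every $s\ge2$ there is a constant $C_s$ with the following property. For every $n$, every $p\in\CC_s$ and every integer $t\ge1$, some piecewise polynomial $P$ with at most $C_st$ pieces and degree at most $C_s$ satisfies $\|p-P\|_1\le C_st^{-s}$.
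\end{theorem}

Its proof rests on the next proposition, which is where the higher minors are used.

\begin{proposition}\label{prop:boot}
Let $r\ge2$, and suppose that $T_j^f>0$ on $\Z$ for all $j\le r$. Then $u_f$ is nonnegative and $(2r-4)$-regular, with a constant depending only on $r$.
\end{proposition}

\begin{proof}
Let $u_j$ be the curvature of $T_j$, so that $u_0=0$ and $u_1=u_f$. Dividing Fact~\ref{fact:tp}(iv) by $T_j^2$ gives
\begin{equation}\label{eq:dj}
1-e^{-u_j}=\frac{T_{j-1}T_{j+1}}{T_j^2}\qquad(1\le j\le r-1).
\end{equation}
Hence $u_0,\dots,u_{r-1}$ are nonnegative. We prove by induction on $i=0,\dots,r-2$ that
\[
u_0,\dots,u_{r-1-i}\ \text{ are $2i$-regular.}
\]
The case $i=0$ is immediate, and the case $i=r-2$ is the proposition.

Assume the claim for some $i<r-2$. The sequence $u_0=0$ is regular of every order, so let $1\le j\le r-2-i$. By hypothesis $u_{j-1}$, $u_j$ and $u_{j+1}$ are all $2i$-regular. Let $J$ be short for $u_j$, and write $T_j=e^{\lambda-\psi}$ on $J$ as in Observation~\ref{obs:factor}. Extend $\lambda$ affinely to $\Z$, and define
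\[
G=T_{j-1}T_{j+1}e^{-2\lambda}\qquad\text{on }\Z .
\]
The curvature of $G$ is $u_{j-1}+u_{j+1}$, which is nonnegative and $2i$-regular. The interval $J$ need not be short for it, but Lemma~\ref{lem:lift} applies to every interval and gives $G\in\A^{2i+2}_1(J,G(J))$.

On $J$, equation \eqref{eq:dj} reads
\[
1-e^{-u_j}=G\,e^{2\psi}.
\]
Since $\psi\ge0$, we have $G\le u_j$ on $J$, and so $G(J)\le u_j(J)$. Also $e^{\psi}\in\A^{2i+2}_\infty(J,1)$. The product rule now gives $1-e^{-u_j}\in\A^{2i+2}_1(J,u_j(J))$. For $x\in J$ we have $u_j(x)\le u_j(J)\le3/|J|$, so Lemma~\ref{lem:rules}(d) yields $u_j\in\A^{2i+2}_1(J,u_j(J))$. The constant depends only on $i$ and the constant of the previous stage. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $f=p*\Gamma_\rho$. We show that $f\in\A^s_1([n],1)$ with a constant depending only on $s$. The theorem then follows by choosing $\rho$ so small that $\|p-f\|_1\le t^{-s}$.

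\smallskip\noindent\emph{Even levels.} Let $s=2r-2$. By Lemma~\ref{lem:smoothing}, Proposition~\ref{prop:boot} applies to $f$, so $u_f$ is $(s-2)$-regular. Lemma~\ref{lem:lift} gives the claim.

\smallskip\noindent\emph{Odd levels.} Let $s=2r-3$ with $r\ge3$, and let $S=S_f=S_p*\Gamma_\rho$. By Lemma~\ref{lem:smoothing} and Proposition~\ref{prop:boot}, $u_S$ is $(s-1)$-regular. By Proposition~\ref{prop:chain} we have $p\in\CC_2$, so $f$ is positive and log-concave. In view of Lemmas~\ref{lem:decomp} and~\ref{lem:rules}(e), it suffices to show that $f\in\A^s_1(J,f(J))$ for every interval $J=[a,b]$ that is balanced for $f$. Let $\ell=|J|$.

Put $g(x)=\log(S(x)/S(x+1))>0$. Then
\[
f=S\cdot(1-e^{-g})\qquad\text{and}\qquad g(x)-g(x-1)=u_S(x)\ge0 .
\]
Since $J$ is balanced, $S(b+1)\ge\ell f(b)/e$, and therefore
\begin{equation}\label{eq:hazard}
g(b)\le\frac{f(b)}{S(b+1)}\le\frac3\ell .
\end{equation}
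As $u_S(J)\le g(b)$, the interval $J$ is short for $u_S$. Writing $g(x)=g(a-1)+\sum_{a\le y\le x}u_S(y)$, we get $g\in\A^s_\infty(J,g(b))$ from Lemma~\ref{lem:rules}(a,b). This has two consequences. First, $1-e^{-g}\in\A^s_\infty(J,g(b))$ by Lemma~\ref{lem:rules}(d). Second, the monotone function $\log(S(x)/S(a))=-\sum_{a\le y<x}g(y)$ lies in $\A^s_\infty(J,1)$ by \eqref{eq:hazard} and Lemma~\ref{lem:rules}(a,b), so $S\in\A^s_\infty(J,S(a))$ by Lemma~\ref{lem:rules}(c).

Multiplying, we obtain $f\in\A^s_1(J,\ell S(a)g(b))$. By \eqref{eq:hazard}, $S(a)\le e^3S(b+1)$, and hence $\ell S(a)g(b)\le e^3\ell f(b)\le e^4f(J)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:structure}, each component is within $\eps/8$ in $\ell_1$ of a piecewise polynomial with $O_s(\eps^{-1/s})$ pieces and degree $O_s(1)$. Passing to the common refinement, the mixture $p$ is within $\eps/8$ of one with $O_s(k\eps^{-1/s})$ pieces and the same degree. Theorem~\ref{thm:adls}, run with accuracy $\eps/2$, uses $O_s(k\eps^{-2-1/s})$ samples and returns $h$ with $\|p-h\|_1\le\eps$ with probability at least $9/10$. Normalizing the positive part of $h$ at most doubles the $\ell_1$ error, so the resulting distribution is within variation distance $\eps$ of $p$.
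\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A large family of level-$s$ distributions.}
Fekete's criterion does not apply as stated to sequences with zeros, so we begin with a version that does. Its two cases correspond to mass functions and survival functions.

\begin{lemma}\label{lem:criterion}
Let $N\ge0$ and let $f(x)=0$ for $x>N$. Suppose that either $f(x)=0$ for all $x<0$, or $f(x)=f(0)$ for all $x<0$. If $T_j^f(x)>0$ for all $1\le j\le r$ and $0\le x\le N$, then $f$ is $\PF_r$.
\end{lemma}

\begin{proof}
For $|Y|=j\le r$ write $\langle Y\rangle=f[\{0,\dots,j-1\},Y]$. We claim that $\langle Y\rangle>0$ if $Y\subseteq[0,N+j-1]$, and that $\langle Y\rangle\ge0$ always. The lemma then follows from translation invariance and Lemma~\ref{lem:smoothing}.

For each $j$, the second claim follows from the first. Indeed, a column with index above $N+j-1$ is zero, and a column with negative index is either zero or equal to column $0$.

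We prove the first claim by induction on $j$, and for fixed $j$ by induction on $\max Y-\min Y$. If $Y$ is an interval, the claim is the hypothesis. Otherwise let $a=\min Y$, $b=\max Y$ and $U=Y\setminus\{a,b\}$, and choose $c\notin Y$ with $a<c<b$. Writing unions by juxtaposition, we have
\[
\langle Uab\rangle\langle Uc\rangle=\langle Uac\rangle\langle Ub\rangle+\langle Ucb\rangle\langle Ua\rangle .
\]
This is the three-term Pl\"ucker relation for our $j$-row matrix with the last unit vector appended as a final column. The sets $Uc$ and $Ua$ lie in $[0,N+j-2]$, so the induction on $j$ gives $\langle Uc\rangle,\langle Ua\rangle>0$ and $\langle Ub\rangle\ge0$. The sets $Uac$ and $Ucb$ have smaller diameter than $Y$, so their minors are positive. Hence $\langle Y\rangle=\langle Uab\rangle>0$.
\end{proof}

Fix $s$, and let $r$ be such that $s\in\{2r-3,2r-2\}$. For an integer $L\ge12r$, put $N=L-r$ and
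\[
v(x)=\prod_{i=1}^{r-1}\sin\frac{\pi(x+i)}{L}\quad(0\le x\le N),\qquad v(x)=0\ \text{ otherwise.}
\]
Note that $0\le v\le1$, and that $v\ge2^{-r}$ on $[L/4,3L/4]$.

\begin{lemma}\label{lem:sine}
For $1\le j\le r$ and $0\le x\le N$ we have $T_j^{S_v}(x)\ge T_j^v(x)>0$.
\end{lemma}

\begin{proof}
Let $\omega=\pi/L$. We evaluate Schur polynomials \cite[Section~I.3]{Mac95} at the $r$ distinct points $\exp(\sqrt{-1}\,\omega(r+1-2i))$, $1\le i\le r$. Up to a monomial factor, both determinants in the bialternant formula are Vandermonde determinants. For a partition $\lambda_1\ge\dots\ge\lambda_r\ge0$ this gives
\[
s_\lambda=\prod_{1\le i<l\le r}\frac{\sin\omega(\lambda_i-\lambda_l+l-i)}{\sin\omega(l-i)} .
\]
Take $\lambda=(x)$. The complete symmetric polynomial $h_x$ then equals $c\,v(x)$ for $0\le x\le N$, where $c>0$ does not depend on $x$. It vanishes for $N<x\le L-1$, because one factor is $\sin\pi$. It is zero by convention for $x<0$. So $h_x=c\,v(x)$ for all $x\le N+r-1$.

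For $0\le x\le N$, the Jacobi--Trudi identity for the partition with $j$ parts equal to $x$ now gives
\[
c^j\,T_j^v(x)=\prod_{1\le i\le j<l\le r}\frac{\sin\omega(x+l-i)}{\sin\omega(l-i)} .
\]
This is positive, since $1\le x+l-i\le L-1$. By Lemma~\ref{lem:criterion}, $v$ is $\PF_r$. Finally, Cauchy--Binet gives $S_v[X,Y]\ge v[X,Y]\,\chi[Y,Y]=v[X,Y]$ for minors of size at most $r$.
\end{proof}

\begin{proposition}\label{prop:perturb}
There are constants $0<c_0\le2^{-r-1}$, $L_0$ and $1/4<z_0<z_1<3/4$, depending only on $s$, such that the following holds for all $L\ge L_0$. Let $\xi$ be supported on the integers in $[z_0L,z_1L]$, with
\[
\sum_x\xi(x)=0\qquad\text{and}\qquad\|\xi\|_\infty\le c_0L^{-s}.
\]
Then every translate of $(v+\xi)/\|v\|_1$ that is supported in $[n]$ belongs to $\CC_s$.
\end{proposition}

\begin{proof}
The bound on $c_0$ ensures that $v+\xi\ge0$. Define
\[
\begin{array}{llll}
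f=v, & \zeta=\xi, & F(z)=\sin^{r-1}(\pi z) & \text{if $s$ is even,}\\[3pt]
f=S_v/L,\quad & \zeta=S_\xi/L,\quad & F(z)=\int_z^1\sin^{r-1}(\pi y)\,dy\quad & \text{if $s$ is odd.}
\end{array}
\]
We must show that $f+\zeta$ is $\PF_r$. In both cases $\zeta$ is supported in $[z_0L,z_1L]$, and
\begin{equation}\label{eq:small}
\|L^d\Delta^d\zeta\|_\infty\le2^sc_0\qquad(0\le d\le2r-2).
\end{equation}
In the odd case these facts use $\sum_x\xi(x)=0$ and $L\Delta\zeta=-\xi$.

Taking successive differences of columns and then of rows gives, for any sequence $g$,
\begin{equation}\label{eq:wronsk}
L^{j(j-1)}\,T_j^g(x)=\det\Big((-1)^iL^{i+l}\Delta^{i+l}g(x-i)\Big)_{i,l=0}^{j-1}.
\end{equation}
As $L\to\infty$, the function $\prod_{i=1}^{r-1}\sin\pi(z+i/L)$ and each of its derivatives converge uniformly to $\sin^{r-1}(\pi z)$ and its corresponding derivative. Hence, for fixed $d$ and $i$, $L^d\Delta^df(x-i)-F^{(d)}(x/L)\to0$ uniformly for $x/L\in[1/4,3/4]$. (For odd $s$ and $d=0$ this is the convergence of a Riemann sum.) So for $g=f$ the determinant in \eqref{eq:wronsk} equals $W_j(x/L)+o(1)$, where
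\[
W_j(z)=\det\big((-1)^iF^{(i+l)}(z)\big)_{i,l=0}^{j-1}.
\]
By Lemma~\ref{lem:sine}, $W_j\ge0$ on the real interval $[1/4,3/4]$ for $j\le r$.

None of $W_1,\dots,W_r$ vanishes identically. To see this, note that $\sin^{r-1}(\pi z)$ is a combination of $r$ distinct complex exponentials with nonzero coefficients. It is therefore not annihilated by any nonzero constant-coefficient differential operator of order less than $r$, and neither is any of its antiderivatives. So $F,F',\dots,F^{(j-1)}$ are linearly independent analytic functions, and $\pm W_j$ is their Wronskian.

By analyticity there is a closed real interval in $(1/4,3/4)$, of positive length, on which $W_1,\dots,W_r$ are all positive. Choose $z_0<z_1$ in its interior. Let $0\le x\le N$ and $j\le r$. If $x$ is farther than $r$ from $[z_0L,z_1L]$, then $T_j^{f+\zeta}(x)=T_j^f(x)>0$. Otherwise \eqref{eq:small} and \eqref{eq:wronsk} give
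\[
L^{j(j-1)}\,T_j^{f+\zeta}(x)=W_j(x/L)+o(1)+O_s(c_0),
\]
which is positive once $c_0$ is small and $L_0$ is large. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\subsection{The sample lower bound.}
It remains to apply Assouad's method (see \cite[Chapter~15]{DL01}). As in \cite{CDSS13}, we place the components on disjoint blocks.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Enlarge $L_0$ to an integer such that, for $L\ge L_0$, the window $[z_0L,z_1L]$ contains at least $c_1L$ disjoint pairs of integers, where $c_1=(z_1-z_0)/4$. Every distribution on $\{1,2\}$ belongs to $\CC_s$, and learning these takes $\Omega(1/\eps^2)$ samples. This settles the case $2\le n<L_0$.

For $n\ge L_0$, set
\[
\eta=\frac{10\eps}{c_1},\qquad k'=\min\{k,\lfloor n/L_0\rfloor\},\qquad L=\min\big\{\lfloor n/k'\rfloor,\ \lfloor(c_0/\eta)^{1/s}\rfloor\big\}.
\]
If $\eps_s$ is small enough, then $L\ge L_0$. Moreover $\eta\le c_0L^{-s}$, $k'L\le n$, and
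\begin{equation}\label{eq:size}
k'L=\Omega_s\big(\min\{k\eps^{-1/s},\,n\}\big).
\end{equation}
Let $V=\|v\|_1$, so that $\Omega_s(L)\le V\le L$.

Place $k'$ translates of $v$ on disjoint blocks of $[n]$. Their windows contain a total of $D\ge c_1k'L$ disjoint pairs. For $\theta\in\{\pm1\}^D$, add $\theta_i\eta$ at the first point of the $i$-th pair and subtract it at the second. Divide by $k'V$, and call the result $p_\theta$. By Proposition~\ref{prop:perturb}, $p_\theta$ is a uniform mixture of $k'$ members of $\CC_s$. Writing $d_H$ for Hamming distance,
\[
\dtv(p_\theta,p_{\theta'})=\frac{2\eta}{k'V}\,d_H(\theta,\theta').
\]
Each point of a pair has probability at least $2^{-r-1}/(k'V)$. So if $d_H(\theta,\theta')=1$, the $\chi^2$-divergence between $p_\theta$ and $p_{\theta'}$, and hence their Kullback--Leibler divergence, is at most $2^{r+4}\eta^2/(k'V)$.

Suppose that a learner uses $m\le2^{-r-5}k'V/\eta^2$ samples, and let $\theta$ be uniformly random. By Pinsker's inequality, the laws of the sample under neighboring sign vectors are within variation distance $1/2$. So any estimate $\widehat\theta$ errs in each coordinate with probability at least $1/4$, and $\E\,d_H(\theta,\widehat\theta)\ge D/4$.

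Now let $p_{\widehat\theta}$ be a member of the family closest to the learner's output. When the learner succeeds, $\dtv(p_\theta,p_{\widehat\theta})\le2\eps$, and so $d_H(\theta,\widehat\theta)\le\eps k'V/\eta\le D/10$. Since it fails with probability at most $1/10$, we get $\E\,d_H(\theta,\widehat\theta)\le D/5$, a contradiction. Thus $m=\Omega_s(k'L/\eps^2)$, and \eqref{eq:size} gives the theorem.
\end{proof}

\subsection{A lower bound for all empirical histograms.}
For histograms with prescribed bins, a cube-root barrier is classical \cite{DG85}. In the next theorem the minimum over partitions is taken after the sample is drawn, so the breakpoints may be placed where the sampling errors cancel. The components of the target lie in every class $\CC_s$.

\begin{theorem}[see Theorem~\ref{thm:hist-informal}]\label{thm:hist}
There is an absolute constant $c>0$ such that the following holds. Let $\sigma\ge2$ be an integer, and let $p$ be the uniform mixture of $k$ disjointly supported translates of $\mathrm{Bin}(2\sigma^2,1/2)$ in $[n]$. For $k\le m\le ck\sigma^3$, the random variable
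\[
\mathcal E=\min_{\mathcal P}\ \dtv\big(p,(\widehat p_m)^{\flt(\mathcal P)}\big)
\]
satisfies $\E\,\mathcal E\ge2c(k/m)^{1/3}$ and $\Pr[\mathcal E<c(k/m)^{1/3}]\le\exp(-2c^2k^{2/3}m^{1/3})$.
\end{theorem}

\begin{proof}
Let $\beta(x)$ be the Binomial probability at $\sigma^2+x$. For $\sigma\le x\le2\sigma$, Stirling's formula gives $\beta(x)=\Theta(1/\sigma)$, and so
\[
\beta(x)-\beta(x+1)=\beta(x)\,\frac{2x+1}{\sigma^2+x+1}=\Theta(1/\sigma^2).
\]
Let $K$ be a large integer constant, to be fixed below; the asymptotic notation does not hide any dependence on $K$. Put $M=\lceil(m/k)^{1/3}\rceil$ and $\ell=\lfloor\sigma/((K+2)M)\rfloor$. If $c$ is small in terms of $K$, then $\ell\ge2$. In the range $\sigma\le x\le2\sigma$ of each component, choose $M$ disjoint \emph{cells}. Each cell consists of three consecutive intervals $B_1,B_2,B_3$ of lengths $\ell,K\ell,\ell$.

Fix a cell. Let $\mu=p(B_2)$ and $\tau=\sqrt{\mu/m}$. Then $\mu=\Theta(1/(kM))$, $\mu\le1/2$ and $\tau=\Theta(1/(kM^2))$. Also $p(B_1),p(B_3)=O(\mu/K)$. Let $\nu=\widehat p_m-p$ and
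\[
R=\max_{J\subseteq B_1}|\nu(J)|+\max_{J\subseteq B_3}|\nu(J)|,
\]
where $J$ ranges over intervals.

Consider any partition $\mathcal P$. If $B_1$ or $B_3$ lies in a single bin, then the histogram is constant there, while $p$ decreases by $\Omega(1/(k\sigma^2))$ at each step. The $\ell_1$ error on the cell is then $\Omega(\ell^2/(k\sigma^2))=\Omega(\tau/K^2)$. Otherwise both $B_1$ and $B_3$ contain a breakpoint. The interval between these breakpoints is a union of bins, so the histogram gives it its empirical mass. The error on the cell is then at least $|\nu(B_2)|-R$. In both cases the error on the cell is at least
\begin{equation}\label{eq:cell}
c_K\big(\min\{\tau,|\nu(B_2)|\}-R\big),
\end{equation}
where $0<c_K\le1$ depends only on $K$. This quantity does not depend on $\mathcal P$.

Since $m\mu=\Omega(1)$, Binomial moments give $\E\,\nu(B_2)^2\ge\tau^2/2$ and $\E\,\nu(B_2)^4=O(\tau^4)$. By the Paley--Zygmund inequality, $\E\min\{\tau,|\nu(B_2)|\}=\Omega(\tau)$. Next, condition on the number $X$ of samples in $B_1$. The VC inequality for intervals \cite{DL01} bounds the conditional expectation of $\max_{J\subseteq B_1}|\nu(J)|$ by $O(\sqrt X/m)+|X/m-p(B_1)|$. The mean of this bound is $O(\sqrt{p(B_1)/m})$. The same holds for $B_3$, so $\E R=O(\tau/\sqrt K)$.

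Fix $K$ so large that \eqref{eq:cell} has expectation at least a positive absolute constant times $\tau$. Summing over the $kM$ cells gives $\E\,\mathcal E\ge2c(k/m)^{1/3}$ for a small enough $c$. Changing one sample changes $\mathcal E$ by at most $1/m$, so the tail bound follows from the bounded differences inequality \cite{DL01}.
\end{proof}

\section{Conclusions and future work}

The MHR and log-concave mixture problems of \cite{CDSS13} are the first two in a sequence whose optimal exponents are $2+1/s$. Each further level lowers the exponent, no finite level lowers it to $2$, and empirical histograms stay at $3$ throughout.

We have not tracked the dependence of the constants on $s$. It would be interesting to know how fast $s$ must grow with $1/\eps$ before $\tilde O(k/\eps^2)$ samples suffice. Our hypotheses are piecewise polynomials, and we do not know whether, for $s\ge3$, a single distribution in $\CC_s$ can be learned in polynomial time with a hypothesis from $\CC_s$.

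\appendix

\section{Proof of Proposition~\ref{prop:chain}}\label{ap:chain}

If $p$ is $\PF_r$, then so is $S_p=p*\chi$, by Fact~\ref{fact:tp}(i,ii). Thus $\CC_{2r-2}\subseteq\CC_{2r-3}$.

Next suppose that $S_p$ is $\PF_{r+1}$. Let $|Y|=j\le r$, and choose $y_0\le0$ with $y_0<\min Y$. The first column of the minor $S_p[\{0,\dots,j\},\{y_0\}\cup Y]$ consists of ones. Working from the bottom up, subtract from each row the row above it, and then expand along the first column. This gives
\[
p[\{1,\dots,j\},Y]=S_p[\{0,\dots,j\},\{y_0\}\cup Y]\ge0 .
\]
By translation invariance and Lemma~\ref{lem:smoothing}, $p$ is $\PF_r$. Thus $\CC_{2r-1}\subseteq\CC_{2r-2}$.

A nonnegative sequence $f$ is $\PF_2$ exactly when its support is an interval and $f(x)^2\ge f(x-1)f(x+1)$ for all $x$ \cite{Kar68}. For $f=p$ this is the definition of a log-concave distribution. For $f=S_p$ it says that $S_p(x+1)/S_p(x)=1-p(x)/S_p(x)$ is non-increasing wherever $S_p(x)>0$, which is the MHR condition.

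Finally, a finitely supported nonnegative sequence is $\PF_r$ for all $r$ if and only if its generating polynomial has only real zeros \cite{ASW52}. For a distribution, this means that $\sum_xp(x)z^x$ is a power of $z$ times a product of factors $1-q_i+q_iz$ with $0\le q_i\le1$. These are the generating polynomials of the translated Poisson Binomial distributions. \qed

\end{document}
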